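# A Short Proof of Asymptotic Normality for the Smooth Estimator of the Profit Frontier of order α

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou (2015) estimates the profit frontier of order α by inverting a kernel estimator of a conditional distribution function. The main theorem of that paper gives asymptotic normality, with expansions of the bias and variance. We give a short proof that covers kernels of every order in Zhou's class, including those that take negative values. One application of the Cauchy–Schwarz inequality replaces uniform convergence of the density estimator, so no covering argument or exponential inequality is needed. We fix prices and α ∈ (0,1), and assume that the conditional density of profit is continuous and positive at the quantile. We also assume that $h_n\to0$, that $nh_n^2\to\infty$, and that there is little mass near zero profit. These conditions follow from Zhou's. The expansions hold under Zhou's smoothness conditions, and the restriction $nh_n^4=O(1)$ is not needed.

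**Keywords and phrases.** Profit frontier, smoothed conditional quantile, higher order kernel, asymptotic normality.

**JEL classifications.** C13, C14.

## 1 Introduction

The profit efficiency of a firm is judged against what other firms earn at comparable prices. The largest observed profit is a fragile benchmark, since one outlier can determine it. For production frontiers, Aragon et al. (2005) replaced the maximum by a conditional quantile. Martins-Filho and Yao (2008) smoothed the resulting estimator in the manner of Nadaraya (1964) and Azzalini (1981). Zhou (2015) carried the construction over to profit frontiers, using the bias-reducing kernels $M_k$ of Mynbaev and Martins-Filho (2010). Theorem 2 of that paper states that the estimator is $\sqrt n$ asymptotically normal and describes its bias and variance. Our purpose is to prove this theorem simply.

There are three familiar routes to results of this kind. The first inverts a monotone estimated distribution function, as for sample quantiles (Serfling, 1980, Section 2.3). It is short, but here it applies only to $k=1$, because $M_k$ takes negative values for $k\ge2$.

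The second uses the mean value theorem and uniform convergence of the density estimator. Zhou (2015) follows it, with a covering argument, Bernstein's inequality and three auxiliary lemmas. Fernandes et al. (2021) follow it for smoothed quantile regression with higher order kernels. They use a concentration inequality, a twice differentiable kernel and the condition $nh_n^3/\ln n\to\infty$, and obtain results that are uniform in the quantile level and the bandwidth.

The third appeals to weak convergence of smoothed empirical processes (Yukich, 1992; van der Vaart, 1994). The difficulty then lies in the asymptotic equicontinuity of the empirical process.

We need neither monotonicity nor these uniform results. By the Cauchy–Schwarz inequality, every increment of the centered estimating function is controlled by the $L^2$ norm of its derivative. The expected square of this norm is the integrated variance of a kernel density estimator, which is $O(1/(nh_n))$. The resulting bound is small enough when $nh_n^2\to\infty$, which is the condition Zhou imposes. It gives the rate of convergence and the linear approximation in a single step. We also integrate out prices at the start, which removes the case analysis from the bias and variance calculations.

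The ingredients are classical, although we have not found them combined in this way for smoothed quantiles. The increment bound is the one-dimensional Sobolev inequality, and the bound on the integrated variance is standard (Tsybakov, 2009, Section 1.2). The way we absorb the remainder goes back to Huber (1967); see also Pakes and Pollard (1989). As in Fernandes et al. (2021), we center at a root of the smoothed population equation. The finite difference formula for the bias is due to Mynbaev and Martins-Filho (2010), and we bound it as they and Zhou (2015) do.

Section 2 defines the estimator. Section 3 states the assumptions and theorems and shows that they contain Zhou's. Section 4 concludes, and the appendix gives the proofs.

## 2 Model and Estimation

### 2.1 Profit function of order α

Let $(\Pi_i,P_i,W_i)$ denote the profit, output prices and input prices of firm $i$. We write $f(t,z)$ for their joint density, where $t$ is profit and $z$ collects the prices. We put $F_f(t,z)=\int_{-\infty}^t f(x,z)\,dx$.

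Fix prices $(p,w)$. Let $D=[0,p]\times[w,\infty)$, let $I_i$ be the indicator of $\{(P_i,W_i)\in D\}$, and let $\rho=E I_1$. Define

$$
g(t)=\int_D f(t,z)\,dz,\qquad G(t)=\mathcal P(\Pi_1\le t,\ I_1=1)=\int_{-\infty}^t g(x)\,dx=\int_D F_f(t,z)\,dz. \tag{1}
$$

Given the event $C_{p,w}=\{I_1=1\}$, profit has distribution function $F(\cdot|C_{p,w})=G/\rho$, whose derivative is denoted by $f(\cdot|C_{p,w})$. The profit function $\pi(p,w)$ is the upper endpoint of this distribution. The profit function of order α is

$$
q=\pi_\alpha(p,w)=\inf\{t: G(t)\ge\alpha\rho\}.
$$

We take $0<\alpha<1$ throughout, as Zhou does in proving Theorem 2. At $\alpha=1$ the equation $F(t|C_{p,w})=\alpha$ has a half-line of roots, whereas Zhou's definition of the estimator presupposes a unique one.

### 2.2 Estimation

Let $K$ be a seed kernel, fix an integer $k\ge1$, and put $c_{k,s}=(-1)^{s+k}\binom{2k}{s+k}$. Define

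$$
M(u)=M_k(u)=-\frac1{c_{k,0}}\sum_{1\le|s|\le k}\frac{c_{k,s}}{|s|}K\Big(\frac us\Big),\qquad \kappa(u)=\int_{-\infty}^uM(v)\,dv. \tag{2}
$$

Let $h=h_n>0$ be a nonstochastic bandwidth and $\rho_n=n^{-1}\sum_i I_i$. Zhou's estimator $\pi_{\alpha,n}$ is a root $t>0$ of

$$
\hat F(t|C_{p,w}):=\frac1{nh\rho_n}\sum_{i=1}^n I_i\int_0^tM\Big(\frac{\Pi_i-x}h\Big)dx=\alpha. \tag{3}
$$

If there are several roots, $\pi_{\alpha,n}$ may be any measurable choice among them. If there is none, or if $\rho_n=0$, we set $\pi_{\alpha,n}=0$.

It is convenient to clear the denominator. Put

$$
\xi_i(t)=I_i\Big\{\kappa\Big(\frac{t-\Pi_i}h\Big)-\alpha\Big\},\qquad S_n(t)=\frac1n\sum_{i=1}^n\xi_i(t),\qquad L_n=\frac1n\sum_{i=1}^nI_i\,\kappa\Big(\frac{-\Pi_i}h\Big).
$$

For symmetric $M$, $\rho_n>0$ and $t>0$, equation (3) is equivalent to

$$
S_n(t)=L_n. \tag{4}
$$

The term $L_n$ is the kernel mass that is lost because the integral in (3) starts at zero.

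## 3 Asymptotic characterization of $\pi_{\alpha,n}$

### 3.1 Assumptions

**Assumption 1.** *The vectors $(\Pi_i,P_i,W_i)$ are independent with common density $f$, $\Pi_i\ge0$, and $\rho>0$.*

**Assumption 2.** *$K$ is a bounded symmetric density that vanishes outside $[-B_K,B_K]$.*

Under Assumption 1, $G$ is uniformly continuous, $G(0)=0$, $G(q)=\alpha\rho$ and $q>0$. Under Assumption 2, $M$ is bounded and symmetric, and it vanishes outside an interval $[-B_M,B_M]$. Since $\sum_{|s|\le k}c_{k,s}=0$, we have $\int M=1$. We write

$$
\|M\|_1=\int|M|,\qquad \sigma_M^2=\int u^2M(u)\,du,\qquad \sigma_\kappa=\int u\,\kappa(u)M(u)\,du .
$$

For $k\ge2$ we also have $\sum_s c_{k,s}s^2=0$, so $\sigma_M^2=0$ and $M$ takes negative values. Thus $\hat F$ need not be monotone, and the monotonicity asserted in Proposition 3(i) of Zhou (2015) is available only for $k=1$.

**Assumption 3.** *$g$ is continuous at $q$, and $0<g(q)<\infty$.*

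**Assumption 4.** *$\sqrt n\,G(h_nB_M)\to0$.*

The last assumption has two versions and is used only to evaluate the bias. For a function φ, write $\Delta_x^{2k}\varphi(t)=\sum_{|s|\le k}c_{k,s}\varphi(t+sx)$. Differences of $F_f$ are taken in its first argument.

**Assumption 5A.** *There are positive measurable functions $H_{2k}(q,\cdot)$ and $\varepsilon_{2k}(q,\cdot)$ on $D$ such that $|\Delta_x^{2k}F_f(q,z)|\le H_{2k}(q,z)x^{2k}$ whenever $z\in D$ and $|x|\le\varepsilon_{2k}(q,z)$.*

**Assumption 5B.** *$g$ is differentiable at $q$.*

Assumptions 1, 2 and 5A are contained in Zhou's setting and assumptions. To obtain the others, we use the following parts of Zhou's hypotheses.

- **(Z1)** The support of $f$ is $\{(t,z):z\in S,\ 0\le t\le\pi(z)\}$, where $S$ is compact and $\pi(z)\le B_\pi$. The set $\{z\in D\cap S:\pi(z)=q\}$ has Lebesgue measure zero.
- **(Z2)** On its support, $f$ is bounded, continuous, and Lipschitz in $t$ with constant $m_f$. Also $f(q|C_{p,w})>0$.
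- **(Z3)** Almost surely, $\min_{\{i\le n:\,I_i=1\}}\Pi_i\ge h_nB_M$ for all large $n$.
- **(Z4)** For each $z$, $f(\cdot,z)$ has a continuous derivative $f^{(1)}(\cdot,z)$ on $(0,B_\pi)$.

Condition (Z1) comes from Zhou's Assumptions 1 and 3. The former specifies a rectangular support, so that $\pi(z)\equiv B_\pi$, while Zhou's proofs let the frontier vary with $z$. We allow both. Condition (Z2) is part of Zhou's Assumption 4, (Z3) is stated in Zhou's theorems, and (Z4) is Zhou's Assumption 5B.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $A=\{z\in D:q\le\pi(z)\le\pi(p,w)\}$.*

*(i) (Z1) and (Z2) imply Assumption 3, with $g(q)=\rho f(q|C_{p,w})=\int_Af(q,z)\,dz$.*

*(ii) (Z1), (Z2) and (Z4) imply Assumption 5B, with $g'(q)=\int_Af^{(1)}(q,z)\,dz$.*

*(iii) (Z3) implies $nG(h_nB_M)\to0$, and hence Assumption 4.*

Weakening the hypotheses is more than a convenience. Zhou also takes $f$ to be positive on the whole compact rectangle. Read literally, this gives $G(t)\ge ct$ for some $c>0$ and all small $t$. By part (iii), that is incompatible with (Z3) when $nh_n^2\to\infty$.

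Our assumptions have no such conflict. For example, let profit have density $3t^2$ on $[0,1]$, independently of prices, and let $h_n=n^{-1/3}$. Then Assumptions 3, 4, 5A and 5B hold for every $k$, although (Z3) fails.

### 3.2 Asymptotic Properties

We begin with existence and consistency.

**Theorem 1.** *Let Assumptions 1–3 hold and let $h_n\to0$. Almost surely, (3) has a root for all large $n$, and $\pi_{\alpha,n}\to q$.*

The next theorem is the main result.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $h_n\to0$ and $nh_n^2\to\infty$. There are nonstochastic sequences $B_n\to0$ and $v_n>0$ such that*

$$
v_n^{-1}\sqrt n\,(\pi_{\alpha,n}-q-B_n)\xrightarrow{d}N(0,1),\qquad
v_n^2=\frac{\alpha(1-\alpha)\rho-2h_n\sigma_\kappa\,g(q)}{g(q)^2}+o(h_n).
$$

*(i) If Assumption 5B also holds, then*

$$
B_n=-\frac12h_n^2\sigma_M^2\frac{g'(q)}{g(q)}+o(h_n^2).
$$

*(ii) If Assumption 5A also holds, then there is a constant $c$ such that, for all large $n$,*

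$$
|B_n|\le c\,h_n^{2k}\Big[\int_DH_{2k}(q,z)\,dz+\int_D\sup_t|F_f(t,z)|\,\varepsilon_{2k}^{-2k}(q,z)\,dz\Big].
$$

To recover Zhou's Theorem 2, substitute the expressions for $g(q)$ and $g'(q)$ from Proposition 1 and note that $\alpha(1-\alpha)\rho=G(q)-G(q)^2/\rho$. In Zhou's statement, ρ is written $P_{PW}(p,w)$, $G(q)$ is written $F(\pi_\alpha(p,w),p,w)$, and $A$ is written $\pi^{-1}([\pi_\alpha(p,w),\pi(p,w)])$. The formulas then agree term by term. Likewise, Theorem 1 contains Zhou's Theorem 1.

The proof identifies both sequences. The point $q+B_n$ is a zero of $ES_n$, and $v_n^2$ is the exact variance of the leading term in

$$
\sqrt n\,(\pi_{\alpha,n}-q-B_n)=-\frac1{g(q)\sqrt n}\sum_{i=1}^n\xi_i(q+B_n)+o_p(1). \tag{5}
$$

Zhou's condition $nh_n^4=O(1)$ is useful only if one wishes to drop the $o(h_n^2)$ term from the centering in part (i).

Assumption 4 serves only to make $L_n$ negligible. If the integral in (3) starts at $-\infty$, the proofs apply with $0$ in place of $L_n$, and Theorem 2 holds without Assumption 4. This version of the estimator allows a density that is positive at zero profit. Its defining equation coincides with (3) whenever the inequality in (Z3) holds.

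## 4 Conclusion and Discussion

Under Assumptions 1–4, with $h_n\to0$ and $nh_n^2\to\infty$, a second moment bound suffices to linearize the smooth estimator of the profit frontier of order $\alpha\in(0,1)$. The sign of the kernel plays no role. Prices enter only through the indicators $I_i$, so the proof applies to any fixed conditioning event of positive probability for which the same assumptions hold. Examples are the events used for production frontiers by Martins-Filho and Yao (2008), and for capacity constraints by Zhou (2015). Like Zhou's, our results are pointwise in $(\alpha,p,w)$.

## Appendix - Proofs and auxiliary lemmas

We use two classical limit theorems. The Glivenko–Cantelli theorem says that the empirical distribution function of an i.i.d. sample converges to the true one uniformly, almost surely. Liapounov's theorem is used in the following form. If for each $n$ the variables $X_{n1},\dots,X_{nn}$ are i.i.d., centered and bounded by a constant independent of $n$, and their variance $s_n^2$ has a positive limit, then $\sum_iX_{ni}/(s_n\sqrt n)\xrightarrow{d}N(0,1)$.

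**Proposition 1** *Proof.* Since $G(0)<G(q)<G(B_\pi)$, we have $0<q<B_\pi$. On $D$ we have $\pi(z)\le\pi(p,w)$, because the conditioning events are nested. Hence, for $z\in D\setminus A$, the function $f(\cdot,z)$ vanishes near $q$. Integrals of $f(q,\cdot)$ and $f^{(1)}(q,\cdot)$ over $D$ may therefore be taken over $A$.

(i) For almost every $z\in D\cap S$ we have $\pi(z)\ne q$, and then $f(\cdot,z)$ is continuous at $q$. By bounded convergence, $g$ is continuous at $q$. Thus $g(q)=G'(q)=\rho f(q|C_{p,w})>0$.

(ii) For $z\in S$, the function $f(\cdot,z)$ is continuous on $(0,B_\pi)$, is $m_f$-Lipschitz up to $\pi(z)$, and vanishes beyond $\pi(z)$. Its difference quotients on $(0,B_\pi)$ are therefore bounded by $m_f$. By bounded convergence, $g'(q)=\int_Df^{(1)}(q,z)\,dz$.

(iii) The inequality in (Z3) has probability $(1-G(hB_M))^n\le\exp(-nG(hB_M))$, and (Z3) makes this probability tend to one. □

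Let $\mu_n(t)=ES_n(t)$ and $U_n=S_n-\mu_n$. The following lemma is the only control of local fluctuations that we need.

**Lemma 1.** *Under Assumptions 1 and 2, there is a random variable $R_n\ge0$ with $ER_n\le(nh)^{-1}\int M^2$ such that*

$$
|U_n(t)-U_n(s)|^2\le R_n|t-s|\quad\text{for all } s,t\in\mathbb R.
$$

*Proof.* Put $\eta_i(x)=h^{-1}I_iM((x-\Pi_i)/h)$ and $u_n(x)=n^{-1}\sum_i\{\eta_i(x)-E\eta_i(x)\}$. Then $U_n(t)-U_n(s)=\int_s^tu_n(x)\,dx$. The Cauchy–Schwarz inequality gives the bound with $R_n=\int_{\mathbb R}u_n(x)^2dx$. By independence,

$$
ER_n=\frac1n\int \operatorname{Var}\eta_1(x)\,dx\le\frac1nE\int\eta_1(x)^2dx\le\frac1{nh}\int M^2 .\qquad\square
$$

**Theorem 1** *Proof.* Let $G_n(t)=n^{-1}\sum_iI_i1\{\Pi_i\le t\}$. Since $\kappa((t-\Pi_i)/h)=\int M(u)1\{\Pi_i\le t-hu\}\,du$, we have

$$
\begin{gathered}
S_n(t)=\int M(u)G_n(t-hu)\,du-\alpha\rho_n,\qquad \mu_n(t)=\int M(u)G(t-hu)\,du-\alpha\rho,\\
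|L_n|\le\|M\|_1\,G_n(hB_M).
\end{gathered} \tag{6}
$$

Apply the Glivenko–Cantelli theorem to the variables equal to $\Pi_i$ if $I_i=1$ and to $-1$ otherwise. It gives $\sup_t|G_n(t)-G(t)|\to0$ and $\rho_n\to\rho$ almost surely. Recall that $G$ is uniformly continuous and $G(0)=0$. By (6), the continuous functions $\mu_n$ and $S_n-L_n$ therefore converge uniformly on $\mathbb R$ to $\psi=G-\alpha\rho$, the latter almost surely.

Let $0<\epsilon<q$. The function ψ is nondecreasing, and $\psi(q-\epsilon)<0<\psi(q+\epsilon)$ by Assumption 3. Any continuous function uniformly close enough to ψ is negative on $(-\infty,q-\epsilon]$ and positive on $[q+\epsilon,\infty)$. It thus has a zero, and all its zeros lie within ε of $q$. Applying this to $S_n-L_n$ and using (4) proves the theorem. □

**Theorem 2** *Proof.* The last argument also applies to $\mu_n$. For large $n$ it gives nonstochastic $q_n\to q$ with $\mu_n(q_n)=0$. Put

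$$
B_n=q_n-q,\qquad s_n^2=E\,\xi_1(q_n)^2,\qquad v_n=s_n/g(q).
$$

By (6), $\mu_n(b)-\mu_n(a)=\int M(u)\int_a^bg(x-hu)\,dx\,du$. Since $g$ is continuous at $q$ and $\int M=1$,

$$
\mu_n(b_n)-\mu_n(a_n)=\{g(q)+o(1)\}(b_n-a_n)\quad\text{whenever } a_n,b_n\to q. \tag{7}
$$

*(a) Variance.* Write $\kappa_n=\kappa((q_n-\Pi_1)/h)$. The equation $\mu_n(q_n)=0$ says that $E(I_1\kappa_n)=\alpha\rho$. Hence

$$
s_n^2=E(I_1\kappa_n^2)-\alpha^2\rho=\alpha(1-\alpha)\rho-h\int\kappa(u)\{1-\kappa(u)\}\,g(q_n-hu)\,du .
$$

The function $\kappa(1-\kappa)$ is bounded and vanishes outside $[-B_M,B_M]$. Integration by parts and the symmetry of $M$ give $\int\kappa(1-\kappa)=\int u\,(2\kappa-1)M\,du=2\sigma_\kappa$. Therefore

$$
s_n^2=\alpha(1-\alpha)\rho-2h\sigma_\kappa g(q)+o(h),
$$

which is the stated expansion of $v_n^2$. The variables $\xi_i(q_n)$ are centered and bounded by $\|M\|_1+1$. By Liapounov's theorem, $Z_n:=\sqrt n\,S_n(q_n)$ satisfies $Z_n/s_n\xrightarrow{d}N(0,1)$.

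*(b) Normality.* Let $\delta_n=\sqrt n(\pi_{\alpha,n}-q_n)$. By Theorem 1 and (4), with probability tending to one,

$$
\sqrt n\,L_n=Z_n+\sqrt n\{\mu_n(\pi_{\alpha,n})-\mu_n(q_n)\}+\sqrt n\{U_n(\pi_{\alpha,n})-U_n(q_n)\}.
$$

The left side is $o_p(1)$, because $E|\sqrt nL_n|\le\|M\|_1\sqrt n\,G(hB_M)\to0$ by (6) and Assumption 4. The second term on the right equals $\{g(q)+o_p(1)\}\delta_n$, by Theorem 1 and (7). By Lemma 1, the absolute value of the third is at most

$$
(\sqrt n\,R_n|\delta_n|)^{1/2}\le(\sqrt n\,R_n)^{1/2}(1+|\delta_n|).
$$

Here $\sqrt nR_n=o_p(1)$, since $E(\sqrt nR_n)\le(nh^2)^{-1/2}\int M^2\to0$. Thus there is $e_n=o_p(1)$ such that, with probability tending to one,

$$
|g(q)\delta_n+Z_n|\le e_n(1+|\delta_n|). \tag{8}
$$

When $e_n\le g(q)/2$, inequality (8) gives $|\delta_n|\le1+2|Z_n|/g(q)$. So $\delta_n=O_p(1)$, and the right side of (8) is $o_p(1)$. This proves (5), and

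$$
\delta_n/v_n=-Z_n/s_n+o_p(1)\xrightarrow{d}N(0,1).
$$

*(c) Bias.* Taking $a_n=q$ and $b_n=q_n$ in (7), and using (6), we obtain

$$
B_n=-\frac{\mu_n(q)}{g(q)+o(1)},\qquad \mu_n(q)=\int M(u)\{G(q-hu)-G(q)\}\,du. \tag{9}
$$

Under Assumption 5B, $G(q+x)-G(q)=xg(q)+\frac12x^2g'(q)+o(x^2)$. Since $M$ is symmetric with compact support, $\mu_n(q)=\frac12h^2\sigma_M^2g'(q)+o(h^2)$. This proves (i).

For (ii), insert (2) in (9) and replace $u$ by $-su$ in the term with index $s$. Using the symmetry of $K$, the identity $\sum_sc_{k,s}=0$ and (1), we get

$$
\mu_n(q)=-\frac1{c_{k,0}}\int K(u)\,\Delta_{hu}^{2k}G(q)\,du=-\frac1{c_{k,0}}\int K(u)\int_D\Delta_{hu}^{2k}F_f(q,z)\,dz\,du .
$$

For every real $x$ and every $z\in D$,

$$
|\Delta_x^{2k}F_f(q,z)|\le x^{2k}\Big\{H_{2k}(q,z)+4^k\sup_t|F_f(t,z)|\,\varepsilon_{2k}^{-2k}(q,z)\Big\}.
$$

This follows from Assumption 5A if $|x|\le\varepsilon_{2k}(q,z)$, and from $\sum_s|c_{k,s}|=4^k$ otherwise. Take $x=hu$ with $|u|\le B_K$ and integrate. For large $n$ the denominator in (9) exceeds $g(q)/2$, so (ii) holds with $c=2(2B_K)^{2k}/\{|c_{k,0}|\,g(q)\}$. □
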